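# Controllability Time of Aerial Manipulators with Unbounded Drive and Limited Rotor Braking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how quickly a multirotor carrying a planar two-link arm can be steered when its rotors can be spun up at will but are slowed only by air drag and, possibly, a bounded brake. Drive torques, rotor speeds and joint torques have no upper limit. We prove that any two states can be joined, and we find the exact worst-case transfer time for given initial and final rotor speeds. When these speeds agree, it is the time the fastest rotor needs to slow from infinite speed to its final speed. For brakeless rotors and hovers with equal rotor speeds, we also determine the minimum time of every translation in the plane of the arm. The lower bounds remain valid under any additional actuator limits.

**Keywords:** Controllability; Minimum time; Unilateral controls; Geometric Mechanics; Flying robots.

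## 1. Introduction

An aerial manipulator steers itself by changing its rotor speeds and by moving its arm. The first mechanism is asymmetric. A stronger motor spins a rotor up faster, but without a brake only the air slows it down. Wei, Burkhardt and Burdick (2021) observed that air drag makes the rotor accelerations bilateral inputs near hover, and used this in a small-time local controllability analysis. We ask what this reliance on drag costs for large motions: *if the motors are arbitrarily strong, how long must a maneuver take?*

To our knowledge, this question has not been studied. The flatness result of Wei, Hårderup and Burdick (2021) takes thrust and moments as inputs. Time-optimal quadrotor maneuvers have been computed under bounds on thrust (Hehn et al. (2012); Foehn et al. (2021)). Franchi (2026) measures the instantaneous authority of torque-limited rotors subject to drag. In control theory, Beauchard and Pozzoli (2026) give conditions for global controllability in arbitrarily small time with unconstrained inputs. Lohéac et al. (2021) show that nonnegativity of the inputs can force a waiting time in linear systems. We compute such a waiting time for the nonlinear aerial manipulator, including its position.

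Let $r_j$ be the least time in which rotor $j$ can slow from infinite speed to its current speed. It is finite because drag is quadratic. For the vehicles of Section 2, with no upper limits on drive torque, rotor speed or joint torque, Theorem 7 shows that the infimal transfer time from a state $q^0$ to a state $q^1$ is at most
$$T^*=\max\Big\{\min_j r_j^1,\ \max_j\,(r_j^1-r_j^0)\Big\},$$
and tends to $T^*$ as the distance grows. Neither gravity nor the airframe's mass distribution appears. Theorem 9 treats brakeless rotors and hovers with equal rotor speeds. It gives the exact minimum time for translations in the plane of the arm, with closed formulas for climbs and descents.

The arm enters through the "falling cat" effect, by which closed joint motions rotate the base (Montgomery (1993); Walsh and Sastry (1995)). A planar arm produces only pitch in this way. The main step is to show that pitch motions, together with the thrust and angular momentum of one fast rotor, control all the remaining directions.

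**Paper Outline.** Section 2 specifies the vehicle and Section 3 states the control-theoretic tools. Section 4 derives the equations of motion and their averaged form. Section 5 proves the main theorems, and Section 6 concludes.

## 2. Systems Description

We use the class of Wei, Burkhardt and Burdick (2021), with the following conventions.

**Definition:** An **Aerial Manipulator (AM)** is a system of rigid bodies with these properties:

- The base carries $2n\ge4$ identical rotors at points $p_j$, equally spaced on a circle about the body axis $e_3$. They thrust along $e_3$ and have alternating spins $\sigma_j=(-1)^j$.
- The base, rotors included, has its center of mass at the body origin and has $e_2$ as a principal axis.
- A two-link arm is attached at the origin and moves in the $e_1e_3$ plane. Its links are uniform cylinders of masses $m_i>0$ and lengths $d_i>0$. The relative joint angles, measured about $e_2$, are $\eta\in\mathbb T^2$. Joint torques are unrestricted.
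- Rotor $j$ has speed $\Omega_j>0$, thrust $f_j=c_T\Omega_j^2$ and drag torque $c_Q\Omega_j^2$. There are no other aerodynamic forces.
- For a constant $\beta\ge0$, the drive torques $\tau_{d,j}$ satisfy
$$J\dot\Omega_j=\tau_{d,j}-c_Q\Omega_j^2,\qquad \tau_{d,j}\ge-\beta. \tag{1}$$

The constants $J,c_T,c_Q$ are positive. The brakeless case $\beta=0$ is the one considered by Wei, Burkhardt and Burdick. We write $m$ for the total mass, $\kappa=c_Q/c_T$, and $S(w)x=w\times x$.

**Definition:** The **coast time** of rotor $j$ is
$$r_j=\int_{\Omega_j}^\infty\frac{J\,dw}{\beta+c_Qw^2}. \tag{2}$$

This is a decreasing change of coordinate, equal to $J/(c_Q\Omega_j)$ when $\beta=0$. The constraint in (1) is equivalent to
$$\dot r_j\le1. \tag{3}$$

## 3. Preliminaries

Each input is a bounded measurable function of time, but no common bound is imposed.

**Definition:** The **minimum time** $\mathcal T(q^0,q^1)$ is the infimum of the durations of trajectories from $q^0$ to $q^1$. We write $q\rightsquigarrow_Tq'$ if, for every $\delta>0$, every neighborhood of $q'$ can be reached from $q$ in time less than $T+\delta$.

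This relation is closed under limits in $T$ and $q'$. By continuity in the initial state, $q\rightsquigarrow_Tq'\rightsquigarrow_{T'}q''$ implies $q\rightsquigarrow_{T+T'}q''$. Compare Beauchard and Pozzoli (2026, Section 2).

A family of smooth vector fields satisfies the **Lie algebra rank condition (LARC)** if its Lie algebra spans every tangent space. To check this we may work in the module that the Lie algebra generates over the smooth functions, since this module is also closed under brackets.

**Theorem 1** (Krener (1974)). *Suppose a family on a manifold of dimension $D$ satisfies the LARC. For every point $y$ there are members $Y_1,\dots,Y_D$ and positive times $t_i$ at which $(t_i)\mapsto e^{t_DY_D}\cdots e^{t_1Y_1}y$ has rank $D$. The total time and the distance of the endpoint from $y$ can be made arbitrarily small.*

**Theorem 2** (Bonnard (1981); Agrachev and Sachkov (2004, Ch. 8)). *Suppose a family of complete fields on a connected manifold satisfies the LARC, and every point is forward recurrent under every member. Then any point can be steered to any other.*

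**Theorem 3** (Gamkrelidze (1978)). *Consider a system with a compact control set, whose right side and its state derivative are continuous. A relaxed trajectory is obtained by averaging the right side against a time-dependent probability measure on the control set. On a compact time interval, every relaxed trajectory is a uniform limit of trajectories with piecewise constant controls and the same initial point.*

**Theorem 4** (Coron (2007, Ch. 3)). *If the linearization at an equilibrium is controllable, then for every $\delta>0$ a neighborhood of the equilibrium can be steered to it in time $\delta$, with inputs within $\delta$ of their equilibrium values.*

## 4. System Dynamics

### 4.1 Overall System Dynamics

Let $X,V$ be the position and velocity of the overall center of mass, and $\Lambda$ the angular momentum about it, all in the inertial frame. Let $R\in SO(3)$ be the base attitude. The state is $q=(X,V,\Lambda,R,\eta,\dot\eta,\Omega)$.

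Write $c(\eta)=(c_1,0,c_3)$ for the center of mass in the body frame, and put
$$F=\sum_jf_j,\qquad h=J\sum_j\sigma_j\Omega_j,\qquad \tau=\sum_jf_jw_j,\qquad w_j=(p_j-c)\times e_3-\sigma_j\kappa e_3 .$$
The vectors $(1,w_j)$ span $\mathbb R^4$, because the vectors $(1,p_{j,1},p_{j,2},\sigma_j)$ do. Only the component $\tau_2=\sum_j f_j(c_1-p_{j,1})$ of $\tau$ depends on $\eta$.

The momentum equations and the connection are
$$\begin{gathered}\dot X=V,\qquad m\dot V=FRe_3-mge_3,\qquad \dot\Lambda=R\tau,\\ \dot R=RS(\omega),\qquad \omega=I(\eta)^{-1}(R^T\Lambda-he_3)-\mathcal A(\dot\eta)e_2 .\end{gathered}\tag{4}$$
Here $I$ is the positive definite locked inertia about the center of mass. The joint motion contributes angular momentum $(A_1\dot\eta_1+A_2\dot\eta_2)e_2$, and $\mathcal A=(A_1d\eta_1+A_2d\eta_2)/I_{22}$.

We take $\Omega_j$ to be the absolute axial rate. Then (1) is exact, and $I$ omits the axial rotor inertias. If (1) is instead adopted for rates relative to the base, (4) holds with those inertias included, and nothing below changes.

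Given $\eta(t)$ and $\Omega(t)$, the shape equations only determine the joint torques. We therefore use $\ddot\eta$ and $\dot r$ as inputs, subject to (3).

Let $u_1,u_2$ be the unit vectors along the links. The parallel axis theorem gives
$$I=I_0-\mu_1u_1u_1^T-\mu_2u_2u_2^T+\mu\big(2\cos\eta_2\,\mathrm{Id}-u_1u_2^T-u_2u_1^T\big), \tag{5}$$
where $I_0,\mu_1,\mu_2$ are constant and
$$\mu=\frac{m_2d_1d_2}{2m}\Big(m-m_2-\frac{m_1}2\Big)>0 .$$
The vector $e_2$ is an eigenvector of $I$, and $I_{22}=\text{const}+2\mu\cos\eta_2$.

Turning the shoulder amounts to turning the whole vehicle and then turning the base back. Hence $A_1=I_{22}-i_b$, where $i_b>0$ is the pitch inertia of the base. By rotational invariance, $A_2$ depends only on $\eta_2$. The curvature is therefore
$$d\mathcal A=\frac{2\mu i_b\sin\eta_2}{I_{22}^2}\,d\eta_1\wedge d\eta_2\not\equiv0. \tag{6}$$

### 4.2 Fast Arm Motions

Write $R=PE(\theta)$, where $E(\theta)=\exp(\theta S(e_2))$ and $\dot\theta=-\mathcal A(\dot\eta)$. Then (4) becomes
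$$\begin{gathered}\dot X=V,\qquad m\dot V=FRe_3-mge_3,\qquad\dot\Lambda=R\tau,\\ \dot P=S\big(RI^{-1}(R^T\Lambda-he_3)\big)P .\end{gathered}\tag{7}$$
No joint rate appears. We regard (7) as a system with control $(\theta,\eta)\in\mathbb T^3$.

Call $X,V,\Lambda$ and the arm-plane normal $\nu=Re_2=Pe_2$ the **slow variables**. A **schedule** is a piecewise linear path $r(t)$ in a compact set of coast times that satisfies (3) and has finitely many jumps, all downward. Jumps at the endpoints are allowed.

**Lemma 5.** *Consider a relaxed trajectory of (7) on $[0,T]$ under a schedule. If the states $q$ and $q'$ have its initial and final slow variables and coast times, then $q\rightsquigarrow_Tq'$.*

**Proof.** We first show that $q\rightsquigarrow_0q'$ whenever the slow variables agree and $r'\le r$ componentwise.

A prescribed change of $\dot\eta$, or decrease of $r$, can be made in time $\delta$ while the other variables change by $O(\delta)$. Likewise, any piecewise smooth joint path can be run from rest to rest in time $\delta$. By (7), this changes $(X,V,\Lambda,P)$ by $O(\delta)$, and it changes $\theta$ by $-\int\mathcal A$.

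By (6) and Stokes' theorem, the integrals of $\mathcal A$ over loops fill an interval about zero. Repeating loops gives every real value. So $\theta$ and $\eta$ can both be set arbitrarily, which proves the claim.

A trajectory of (7) with constant $(\theta,\eta)$ and continuous schedule is a motion of the AM with its arm locked. The claim handles control switches, schedule jumps and both endpoints. This proves the lemma for piecewise constant controls. Theorem 3 and closedness of $\rightsquigarrow$ give the general case. ∎

### 4.3 Averaged Dynamics

Choose two postures $\eta^\pm$ whose inertias satisfy
$$I_+^{-1}e_3\ne I_-^{-1}e_3. \tag{8}$$
The **mirror postures** $u_1=\pm e_1$, $u_2=-e_3$ qualify. Indeed, (5) gives $I_+-I_-=2\mu(e_1e_3^T+e_3e_1^T)$, which is invertible on $e_2^\perp$, whereas a common value in (8) would lie in its kernel there.

Let $\bar c_1$ be the mean of $c_1(\eta^\pm)$. It vanishes for the mirror postures. Turning link 2 slightly in one of them changes $\bar c_1$ and preserves (8).

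Given $Q\in SO(3)$ and controls $\zeta_\pm\in e_2^\perp$ with $|\zeta_\pm|\le\frac12$, select each posture with probability $\frac12$. In posture $\eta^\pm$, take $R=QE(\varphi)$, where $\varphi$ has density
$$\frac{1+2\zeta_\pm\cdot E(\varphi)e_3}{2\pi}.$$
For $w=(w_x,0,w_z)$, the mean of $E(\varphi)w$ is $M_w\zeta_\pm$, where
$$M_w\zeta=w_z\zeta+w_x\,e_2\times\zeta .$$
The operator $M_w$ is linear in $w$ and is invertible on $e_2^\perp$ if $w\neq0$.

The matrix $EI_\pm^{-1}E^T$ contains only the harmonics $0$ and $2$ of $\varphi$, so its mean does not depend on $\zeta_\pm$. Averaged over both postures, it has the form $k\,\mathrm{Id}+k'e_2e_2^T$. We obtain the **averaged system**
$$\begin{gathered}\dot X=V,\qquad m\dot V=FQz-mge_3,\\ \dot\Lambda=Q(be_2+M_{\tau_\perp}z),\qquad\dot Q=kS(\Lambda)Q+QS(v),\end{gathered}\tag{9}$$
where $\tau_\perp=(\tau_1,0,\tau_3)$, $b=\sum_jf_j(\bar c_1-p_{j,1})$, and
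$$z=\frac{\zeta_++\zeta_-}2,\qquad v=-\frac h2\Big(M_{I_+^{-1}e_3}\zeta_++M_{I_-^{-1}e_3}\zeta_-\Big).$$

Every solution of (9) gives a relaxed trajectory of (7) with $\nu=Qe_2$. To see this, set $P=QE(\chi)$ and $\theta=\varphi-\chi$, where $\dot\chi=k'\Lambda\cdot\nu$. Thus Lemma 5 applies to (9).

By (8), the map $(\zeta_+,\zeta_-)\mapsto(z,v/h)$ is a fixed linear bijection when $h\ne0$. Hence, for some $\delta_0>0$, all controls $z,v\in e_2^\perp$ with
$$|z|\le\delta_0,\qquad|v|\le\delta_0|h| \tag{10}$$
are available.

## 5. Controllability Time Assessment

### 5.1 Steering with One Fast Rotor

**Lemma 6.** *Fix $\Omega_*>0$ and postures satisfying (8) and $\bar c_1\ne p_{1,1}$. Given states $y_a,y_b$ of (9), there is $L<\infty$ with the following property. For all constant parameters $(g,\Omega)$ near $(0,(\Omega_*,0,\dots,0))$, system (9) can be steered from any point near $y_a$ to any point near $y_b$ in time at most $L$.*

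**Proof.** First take the limiting parameters. Then $g=0$ and $F,h,b$ are nonzero.

*Step 1: $(\Lambda,Q)$ is controllable with $z=0$.* Put $\Pi=Q^T\Lambda$. For constant $v\ne0$,
$$\dot\Pi=be_2-v\times\Pi,\qquad\dot Q=QS(k\Pi+v).$$
Since $v\perp e_2$, there is $\Pi_0$ with $v\times\Pi_0=be_2$. The vector $\Pi-\Pi_0$ rotates uniformly, so $\Pi$ is periodic. After $i$ periods, $Q=Q(0)G^i$ for a fixed $G\in SO(3)$. The powers of $G$ accumulate at the identity, so every point is recurrent.

In the coordinates $(\Lambda,Q)$, differences of these fields give $QS(e_1)$ and $QS(e_3)$, which generate all $Q$-directions. Modulo those directions, what remains of each field is $bQe_2\cdot\partial_\Lambda$. This field and its brackets with the $Q$-directions span all $\Lambda$-directions. Theorem 2 now applies.

*Step 2: the whole system is controllable.* Let $\xi$ be a unit vector. By Step 1 we can reach $\Lambda=0$ and an attitude $Q_0$ with $\nu=Q_0e_2\perp\xi$, without changing the velocity $V_0$. Put $\xi'=\tau_3\xi+\tau_1\nu\times\xi$. For a smooth scalar function $\lambda$ with $\lambda(0)=0$, the curve
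$$V=V_0+\frac Fm\lambda\xi,\qquad\Lambda=bt\nu+\lambda\xi',\qquad Q=\exp\big(\tfrac12kbt^2S(\nu)\big)Q_0$$
solves (9) with $z=\dot\lambda Q^T\xi$ and $v=-k\lambda Q^T\xi'$. By (10), it is admissible whenever $|\lambda|$ and $|\dot\lambda|$ are below a fixed constant.

Thus $V$ can be changed by any short vector and, by repetition, by any vector. Together with Step 1, this makes $(V,\Lambda,Q)$ controllable.

If $V_0=0$, we can choose $\lambda$ on a long interval so that it ends at zero and has any prescribed integral. This translates $X$ by any multiple of $\xi$ and restores $V=0$. Step 1 does not move $X$ while $V=0$.

To join two states, first steer $(V,\Lambda,Q)$ to $(0,0,\mathrm{Id})$. Fix a control leading from there to the target values of $(V,\Lambda,Q)$. Before applying it, insert the translation that makes the final position correct.

*Step 3: perturbation.* The full system satisfies the LARC. As in Step 1, it has all $Q$-directions. Their first and second brackets with the drift give all $\Lambda$-directions. The $z$-fields then give $Qe_1\cdot\partial_V$ and $Qe_3\cdot\partial_V$, and a bracket with a $Q$-direction gives $Qe_2\cdot\partial_V$. Brackets of $\partial_V$ with the drift give $\partial_X$.

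We finish with the normal reachability argument of Sussmann (1976). Theorem 1 gives a piecewise constant control $\zeta_\pm$ from $y_a$ whose endpoint has full rank in the durations. Append a fixed control leading to $y_b$. Its flow is a diffeomorphism, so the rank is preserved. The endpoint is smooth in the durations, the initial point and $(g,\Omega)$. The implicit function theorem gives the result. ∎

### 5.2 Global Controllability Time

**Theorem 7.** *For every AM, every $\beta\ge0$ and all states $q^0,q^1$,*
$$\max_j(r_j^1-r_j^0)\ \le\ \mathcal T(q^0,q^1)\ \le\ T^*:=\max\Big\{\min_jr_j^1,\ \max_j(r_j^1-r_j^0)\Big\}.$$
*Moreover, $\mathcal T(q^0,q^1)\to T^*$ as $|X^1-X^0|\to\infty$ with the other components fixed.*

**Proof.** Relabel the rotors so that $r_1^1=\min_jr_j^1$.

*Lower bounds.* The first inequality follows from (3). If a transfer has duration $T\le T'<r_1^1$, then (3) gives
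$$r_j(t)\ge r_j^1-(T-t)\ge r_1^1-T'>0$$
for all $j$ and $t$. So $F$ is at most a constant $F'$ independent of the inputs, and
$$|X^1-X^0|\le|V^0|T'+\tfrac12(F'/m+g)T'^2 .$$
Hence $\liminf\mathcal T\ge T^*$ at large distance.

*Approximate steering.* We prove that $q^0\rightsquigarrow_{T^*}q^1$. Let $\bar r$ be the linear path from $r^0$ to $r^1$ on $[0,T^*]$. It satisfies (3). Put $t_0=T^*-r_1^1$ and fix postures as in Lemma 6. For small $\varepsilon>0$, let $r_\varepsilon$ be the coast time at speed $\Omega_1^1/\varepsilon$, so that $r_\varepsilon\to0$ as $\varepsilon\to0$.

We construct a solution of (9) in three phases.

*First phase.* Start at $(X^0,V^0,\Lambda^0,R^0)$ and follow $\bar r$ for time $t_0$ with $\zeta_\pm=0$. The endpoint $(X_a,V_a,\Lambda_a,Q_a)$ does not depend on $\varepsilon$.

*Last phase.* For $0\le t\le r_1^1$, use $\zeta_\pm=0$ and
$$r_1(t)=\min\{r_\varepsilon+t,\ r_1^1\},\qquad r_j(t)=\bar r_j(t_0+t)\quad(j\ne1).$$
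Solve (9) backward from $(X^1,V^1,\Lambda^1,R^1)$, and call the initial point $(X_b,V_b,\Lambda_\varepsilon,Q_\varepsilon)$. The center of mass falls freely, so $X_b$ and $V_b$ do not depend on $\varepsilon$.

While rotor 1 slows, $c_Q\Omega_1^2\le-J\dot\Omega_1$. Therefore $\int\Omega_1^2\,dt=O(1/\varepsilon)$, and $\Lambda_\varepsilon=O(1/\varepsilon)$. Along a sequence $\varepsilon\to0$, the pair $(\varepsilon\Lambda_\varepsilon,Q_\varepsilon)$ converges to some $(\Lambda_b,Q_b)$.

*Middle phase.* Let $r_1$ jump down to $r_\varepsilon$, and hold all rotor speeds constant. For given $\zeta_\pm$, system (9) is invariant under
$$(t,X,V,\Lambda,Q,\Omega,g)\mapsto(t/\varepsilon,\ X,\ \varepsilon V,\ \varepsilon\Lambda,\ Q,\ \varepsilon\Omega,\ \varepsilon^2g).$$
The scaled parameters tend to those of Lemma 6, with $\Omega_*=\Omega_1^1$. The two scaled points to be joined tend to $(X_a,0,0,Q_a)$ and $(X_b,0,\Lambda_b,Q_b)$. For small $\varepsilon$ in the sequence, Lemma 6 joins them in physical time at most $\varepsilon L$.

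The three phases form a schedule of duration at most $T^*+\varepsilon L$. Lemma 5 and the limit $\varepsilon\to0$ give $q^0\rightsquigarrow_{T^*}q^1$.

*Exact steering.* We check that the AM satisfies the LARC. Its input fields give $\partial_{\dot\eta}$ and $\partial_\Omega$. Bracketing the drift twice with $\partial_{\Omega_j}$ gives
$$2c_T\big(m^{-1}Re_3\cdot\partial_V+Rw_j\cdot\partial_\Lambda\big).$$
Since the $(1,w_j)$ span $\mathbb R^4$, we obtain $Re_3\cdot\partial_V$ and all $\Lambda$-directions. Brackets of $\partial_\Lambda$ with the drift give all attitude directions. Their brackets with $Re_3\cdot\partial_V$ give the remaining $V$-directions. Brackets of $\partial_V$ and $\partial_{\dot\eta}$ with the drift then give $\partial_X$ and $\partial_\eta$.

Apply Theorem 1 in reversed time. Arbitrarily near $q^1$ there is a nonempty open set $O$ whose points reach $q^1$ in time less than $\delta$. Since $T^*$ is continuous in the target, we can choose $O$ so that approximate steering reaches it in time less than $T^*+2\delta$. Letting $\delta\to0$ gives $\mathcal T\le T^*$. ∎

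**Corollary 8.** *For every target, $\sup_{q^0}\mathcal T(q^0,q^1)=\max_jr_j^1$. If $\beta>0$, then*
$$\sup_{q^0,q^1}\mathcal T(q^0,q^1)=\frac{\pi J}{2\sqrt{\beta c_Q}}.$$

**Proof.** We have $T^*\le\max_jr_j^1$, and the lower bound of Theorem 7 tends to this value as $r^0\to0$. For the second claim, let $\Omega_j\to0$ in (2). ∎

Theorem 7 can fail if the arm is locked. Suppose it is locked with $I=\mathrm{diag}(i,i,i')$. Then (4) gives
$$\frac d{dt}(R^T\Lambda)_3=-\kappa\sum_j\sigma_jf_j,$$
so the endpoints fix the difference between the thrust impulses of the two spin families. If the duration stays below all the final coast times of one family by a fixed margin, both impulses are bounded, and so is the displacement. Thus, at large distance,
$$\liminf\mathcal T\ge\max_{\sigma=\pm1}\ \min_{\sigma_j=\sigma}r_j^1 .$$
This exceeds $T^*$ when $r^0=r^1$ and one rotor is strictly the fastest.

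### 5.3 Minimum Time Between Hovers

Let $\beta=0$. A **balanced hover** is a state with $V=\Lambda=0$, $\dot\eta=0$, $Re_3=e_3$, $c_1(\eta)=0$, and all rotor speeds equal to $\Omega_h=\sqrt{mg/(2nc_T)}$. Define the time and length scales
$$\rho=\frac J{c_Q\Omega_h},\qquad\ell=g\rho^2=\frac{2nc_TJ^2}{mc_Q^2}.$$
For $0<\varepsilon\le1$, consider the compact convex set
$$K_\varepsilon=\Big\{-\int_\varepsilon^1s\,(a-e_3)\,ds\ :\ |a(s)|\le s^{-2},\ \int_\varepsilon^1(a-e_3)\,ds=0\Big\}\subset\mathbb R^3 .$$
These sets grow as $\varepsilon$ decreases, since $a$ can be extended by $e_3$. Put $\varepsilon(\Delta)=\sup\{\varepsilon:\Delta\in K_\varepsilon\}$. The proof below shows that the sets exhaust $\mathbb R^3$.

**Theorem 9.** *Let $\beta=0$, let $q^0,q^1$ be balanced hovers, and put $\Delta=(X^1-X^0)/\ell$.*

*(a) There is a constant $C$, depending only on the AM, such that*
$$\rho\big(1-\varepsilon(\Delta)\big)\le\mathcal T(q^0,q^1)\le\rho\big(1-C^{-1}e^{-C|\Delta|}\big)<\rho .$$

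*(b) If $R^0e_2=R^1e_2$ and $\Delta$ is orthogonal to this vector, then $\mathcal T(q^0,q^1)=\rho(1-\varepsilon(\Delta))$.*

*(c) As $|\Delta|\to\infty$, uniformly in direction,*
$$\varepsilon(\Delta)=\big(\tfrac14+o(1)\big)\,e^{-|\Delta-e_3/2|}.$$
*For $\Delta=\pm De_3$ with $D\geq0$, the number $\varepsilon(\Delta)$ is the unique solution in $(0,1]$ of $D=D_\pm(\varepsilon)$, where*
$$D_+=\log\frac{(1+\varepsilon^2)^2}{4\varepsilon}+\frac{1-\varepsilon^2}2,\qquad D_-=\log\frac{(1+2\varepsilon-\varepsilon^2)^2}{4\varepsilon}-\frac{1-\varepsilon^2}2 .$$

**Proof.** *Part (c).* Consider scalar functions with $|a|\le s^{-2}$ and $\int_\varepsilon^1a=w$, where $|w|\le1/\varepsilon-1$. Let $a_*=s^{-2}$ before $s_0$ and $a_*=-s^{-2}$ after it, with $2/s_0=1/\varepsilon+1-w$. Then $a_*$ is admissible, and $(s_0-s)(a_*-a)\ge0$ for every competitor. Integrating gives
$$\max\Big(-\int_\varepsilon^1sa\,ds\Big)=\log\frac{\varepsilon}{s_0^2}=\log\frac{(1+\varepsilon-\varepsilon w)^2}{4\varepsilon}. \tag{11}$$

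For vertical $\Delta$, project $a$ onto $\pm e_3$ and take $w=\pm(1-\varepsilon)$. This shows that $K_\varepsilon$ meets the vertical axis in $[-D_-,D_+]e_3$. The functions $D_\pm$ are nonincreasing, analytic and nonconstant, hence strictly decreasing, from $+\infty$ to $0$.

Next let
$$B_\varepsilon=\Big\{-\int_\varepsilon^1 sa\,ds:\ |a|\le s^{-2},\ \int_\varepsilon^1 a\,ds=0\Big\}\subset\mathbb R^3 .$$
This set is convex and rotation invariant. By (11), it is the ball of radius $\log\frac{(1+\varepsilon)^2}{4\varepsilon}$. The two substitutions
$$a\mapsto(1-\varepsilon)a+\varepsilon s^{-2}e_3,\qquad a\mapsto\frac{a-\varepsilon s^{-2}e_3}{1+\varepsilon}$$
carry the constraints of $B_\varepsilon$ to those of $K_\varepsilon$ and back, respectively. Each changes $a$ by at most $2\varepsilon s^{-2}$.

So $K_\varepsilon$ is within Hausdorff distance $2\varepsilon\log(1/\varepsilon)$ of $B_\varepsilon+\frac{1-\varepsilon^2}2e_3$. By convexity, it lies between two balls centered at $e_3/2$ with radii $\log\frac1{4\varepsilon}+o(1)$. This proves exhaustion and the asymptotic formula.

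*Lower bound in (a).* For a transfer of duration $T<\rho$, put $\varepsilon=1-T/\rho$ and $s=\varepsilon+t/\rho$. By (3), $r_j\ge\rho s$, and so $F\le mg/s^2$. Hence $x=X/\ell$ satisfies
$$x''=a-e_3,\qquad|a|\le s^{-2},\qquad x'(\varepsilon)=x'(1)=0, \tag{12}$$
where primes denote derivatives in $s$. Integration by parts gives $\Delta\in K_\varepsilon$. Thus $T\ge\rho(1-\varepsilon(\Delta))$, which is also true of transfers with $T\ge\rho$.

*Exact arrival.* At a balanced hover, $\Lambda$, $h$ and $\tau$ vanish. The linearized state matrix is therefore strictly triangular in the order $(\dot\eta,\eta,\Omega,\Lambda,R,V,X)$. By the Hautus test, it suffices to show that the linearized right side is onto as a function of state and input.

The inputs set $\ddot\eta$ and $\dot\Omega$, and the velocities set the rates of $X$ and $\eta$. The rotor speeds set $\dot\Lambda$ and $\dot V_3$. The tilt sets $\dot V_1,\dot V_2$, and $\Lambda$ then sets $\omega$. So the linearization is controllable. By Theorem 4, $q^0\rightsquigarrow_Tq^1$ implies $\mathcal T(q^0,q^1)\le T$.

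*Part (b).* Suppose $\Delta\in K_\varepsilon$, and let $\nu=R^0e_2$. The plane $\nu^\perp$ contains $e_3$ and $\Delta$, so by projection we may take $a\perp\nu$.

Let every $r_j$ jump to $\rho\varepsilon$ and then follow $r_j=\rho s$. In (7), fix a posture with $c_1=0$. Then $\tau=0$ and $h=0$, so $\Lambda$ stays zero and $P$ stays constant. The vector $s^2a(s)$ lies in the unit disc of $\nu^\perp$. It is therefore the mean of $Re_3$ under a measure on two opposite pitch angles. This relaxed trajectory realizes (12).

Lemma 5 and exact arrival give $\mathcal T\le\rho(1-\varepsilon)$. Taking the supremum over $\varepsilon$ proves (b).

*Upper bound in (a).* Fix a small $s_1\le\frac14$. Let $\varepsilon=2^{-N}s_1$, with $N$ chosen below. On $[\varepsilon,s_1]$, give the rotors of positive spin $r_j=\rho s$, and hold the others at $\Omega_h$. Use (9) with the mirror postures. Each spin family is centered on the body axis, so $b=\tau_1=0$ and
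$$F=\frac{mg}2(s^{-2}+1),\qquad\tau_3=-\frac{\kappa mg}2(s^{-2}-1),\qquad h=nJ\Omega_h(s^{-1}-1).$$

Split $[\varepsilon,s_1]$ into $N$ blocks $[\bar s,2\bar s]$. By (10), controls with $|z|\le\delta_0$ and $|v|\le\delta_1/\bar s$ are available on each block, where $\delta_1>0$ is independent of $\bar s$. We use two kinds of block, both beginning and ending with $\Lambda=0$.

A *turning block* has $z=0$ and constant $v$. It turns $\nu$ in any direction, through any angle up to a fixed positive constant.

For a *translation block*, fix a continuous function $\psi$ on $[1,2]$ with
$$\int_1^2u^i\psi\,du=0\quad(i=-2,0,1),\qquad\int_1^2u^{-1}\psi\,du=-2 .$$
It exists because the four powers are linearly independent. Given a unit vector $\xi\perp\nu$, take $Qz=\alpha\psi(s/\bar s)\xi$ and $v=-kQ^T\Lambda$. Then $Q$ is constant, $\Lambda$ is parallel to $\xi$, and $|\Lambda|=O(|\alpha|/\bar s)$. The controls are thus admissible for $|\alpha|\le\alpha_0$, with $\alpha_0>0$ independent of $\bar s$. By the moment conditions, $\Lambda$ returns to zero. Relative to free fall, $x'$ has no net change and $x$ moves by $\alpha\xi$.

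Now turn $\nu$ until it is orthogonal to $\Delta$, translate by $\Delta$, and turn $\nu$ to $R^1e_2$. This takes $N=O(1+|\Delta|)$ blocks. At $s=s_1$ we have $\Lambda=0$, and both $x-X^1/\ell$ and $x'$ are vertical and of size $O(s_1)$.

Let the remaining rotors jump to $r_j=\rho s_1$, and finish with the construction of (b). Take $a=e_3$ plus a vertical correction on $[\frac14,\frac12]$ that cancels these two errors. The correction has size $O(s_1)$, and $s^{-2}\ge4$ on its support. It is admissible for a fixed small $s_1$, independent of $\Delta$.

Lemma 5 and exact arrival give $\mathcal T\le\rho(1-2^{-N}s_1)$, as required. ∎

The lower bound already matters for small maneuvers. If $\rho=0.4$ s, then $\ell\approx1.57$ m. Setting $\varepsilon=\frac12$ shows that a transfer between balanced hovers lasting $0.2$ s can climb at most about $0.20$ m and descend at most about $0.08$ m, whatever brakeless motors are fitted.

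## 6. Conclusion

With unlimited drive and joint torques, limited braking is what prevents an aerial manipulator from being steered arbitrarily fast. For given endpoint rotor speeds, the worst-case transfer time is an explicit function of the coast times. Without brakes, any two balanced hovers can be joined in less than $J/(c_Q\Omega_h)$, and translations in the arm plane meet the point-mass lower bound exactly.

The upper bounds are infima in an idealized model. They use arbitrarily fast joint motions and rotor speeds at which a real quadratic thrust law would fail. Their role is to show that the lower bounds cannot be improved without further actuator or aerodynamic limits. The exact minimum time for a finite translation out of the arm plane remains open.

## References

Agrachev, A.A. and Sachkov, Yu.L. (2004). *Control Theory from the Geometric Viewpoint*. Springer.

Beauchard, K. and Pozzoli, E. (2026). Small-time controllability of affine systems and quadratic Lie brackets. arXiv:2611.02293.

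Bonnard, B. (1981). Contrôlabilité des systèmes non linéaires. *C. R. Acad. Sci. Paris, Sér. I*, 292, 535–537.

Coron, J.-M. (2007). *Control and Nonlinearity*. American Mathematical Society.

Foehn, P., Romero, A. and Scaramuzza, D. (2021). Time-optimal planning for quadrotor waypoint flight. *Science Robotics*, 6(56), eabh1221.

Franchi, A. (2026). Drag-aware aerodynamic manipulability for torque-limited redundant multirotors: aerodynamic promptness based on the symmetric acceleration capacity. arXiv:2603.07998.

Gamkrelidze, R.V. (1978). *Principles of Optimal Control Theory*. Plenum.

Hehn, M., Ritz, R. and D'Andrea, R. (2012). Performance benchmarking of quadrotor systems using time-optimal control. *Autonomous Robots*, 33, 69–88.

Krener, A.J. (1974). A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control*, 12, 43–52.

Lohéac, J., Trélat, E. and Zuazua, E. (2021). Nonnegative control of finite-dimensional linear systems. *Ann. Inst. H. Poincaré C*, 38, 301–346.

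Montgomery, R. (1993). Gauge theory of the falling cat. *Fields Institute Communications*, 1, 193–218.

Sussmann, H.J. (1976). Some properties of vector field systems that are not altered by small perturbations. *J. Differential Equations*, 20, 292–315.

Walsh, G.C. and Sastry, S.S. (1995). On reorienting linked rigid bodies using internal motions. *IEEE Trans. Robotics and Automation*, 11, 139–146.

Wei, S.X., Burkhardt, M.R. and Burdick, J. (2021). Nonlinear controllability assessment of aerial manipulator systems using Lagrangian reduction. arXiv:2108.06644.

Wei, S.X., Hårderup, P. and Burdick, J.W. (2021). Differential flatness and flatness inspired control of aerial manipulators based on Lagrangian reduction. arXiv:2111.01302.
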